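# AdaBoost is Sub-Optimal Without an Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ samples and a weak learner with advantage $\gamma$ over a hypothesis set of VC-dimension $d$, the best boosting algorithms have error $\Theta(d/(\gamma^2m))$. Høgsgaard, Larsen and Ritzert (ICML'23) proved that AdaBoost can be worse by a logarithmic factor. Their weak learner is malicious: it works out which points are missing from the training set and errs on them on purpose. The textbook weak learner simply returns the hypothesis of least weighted error. We ask whether AdaBoost with this weak learner escapes the lower bound, and prove that it does not. For $m$ between a polynomial in $d/\gamma$ and a double exponential in $d$, its error can be $\Omega(d\ln m/(\gamma^2m))$, matching the upper bound for arbitrary weak learners. The lower bound holds for all numbers of rounds simultaneously. It extends to any prescribed learning rate and to decision stumps.

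## 1 Introduction

AdaBoost (Freund & Schapire, 1997) builds an accurate classifier out of inaccurate ones. In each round it passes a weighted training set to a *weak learner*, receives a hypothesis, and moves weight towards the samples which that hypothesis got wrong. Its output is a weighted vote of the hypotheses received.

Suppose these hypotheses come from a set $\mathcal H$ of VC-dimension $d=\Omega(\ln(1/\gamma))$ and always have weighted error at most $1/2-\gamma$. Larsen & Ritzert (2022) showed that the best error achievable from $m$ samples is $\Theta(d/(\gamma^2m))$. Høgsgaard, Larsen & Ritzert (2023) then constructed a weak learner with which AdaBoost has error

$$\Omega\left(\frac{d\ln(\gamma^2m/d)}{\gamma^2m}\right),\tag{1}$$

provided $m\le\exp(\exp(O(d)))$. Høgsgaard (2026) proved a matching upper bound, valid for every weak learner after at least $\ln(m)/\gamma^2$ rounds.

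These results leave open who is to blame for the logarithm. The weak learner behind (1) reads the training set off the support of its input. Among the hypotheses that are good enough, it then picks one that is bad on the unsampled points. The standard weak learner is instead the *exhaustive* one, which returns the hypothesis in $\mathcal H$ of least weighted error (Schapire & Freund, 2012). Unless there is a tie, it has no freedom to abuse, and it never evaluates a hypothesis outside the training set. Does AdaBoost still lose the logarithmic factor with this weak learner?

We show that it loses all of it. We call the resulting algorithm *exhaustive AdaBoost*, and we allow it a learning rate $\nu\in(0,1]$ (Friedman, 2001). The classic algorithm has $\nu=1$. Write $f_T$ for its output after $T$ rounds and $\mathcal L_{\mathcal D}$ for the error under a distribution $\mathcal D$.

**Theorem 1.1.** *There is a universal constant $C$ such that the following holds whenever $0<\gamma\le 1/C$, $0<\nu\le1$, $d\ge C\ln(1/(\gamma\nu))$ and*
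$$(d/(\gamma\nu))^C\le m\le\exp(\exp(d/C)).$$
*There are a hypothesis set $\mathcal H$ of VC-dimension at most $d$, a concept that is $\gamma$-weakly learnable by $\mathcal H$, and a distribution $\mathcal D$ with this property. With probability at least $0.99$ over $m$ samples, exhaustive AdaBoost with learning rate $\nu$ never meets a tie, and*
$$\mathcal L_{\mathcal D}(f_T)\ge\frac{d\ln m}{C\gamma^2m}\qquad\text{for all }T\ge1.$$

For $\nu=1$ and $T\ge\ln(m)/\gamma^2$ this matches the upper bound of Høgsgaard (2026). In the worst case, always returning the most accurate hypothesis is therefore as harmful as any adversarial strategy. Since one sample is bad for all $T$, no stopping rule helps, even one that knows the true error.

The same construction applies to decision stumps, a standard choice of hypothesis set in practice.

**Theorem 1.2.** *There is a universal constant $C$ such that the following holds whenever $0<\gamma\le1/C$, $0<\nu\le 1$, $p\ge3$ and $\min\{m,p\}\ge(\ln p/(\gamma\nu))^C$. There is a labeled distribution with at most $p$ Boolean features that is $\gamma$-weakly learnable by decision stumps and has this property. With probability at least $0.99$ over $m$ samples, exhaustive AdaBoost over stumps with learning rate $\nu$ satisfies*
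$$\mathcal L_{\mathcal D}(f_T)\ge\frac{\ln p\cdot\ln\min\{m,p\}}{C\gamma^2m}\qquad\text{for all }T\ge1.$$

Stumps have VC-dimension $O(\ln p)$, so for classic AdaBoost this is tight whenever $m\le p^{O(1)}$. In contrast, a majority of three runs of the same algorithm on disjoint parts of the data has expected error $O(\ln p/(\gamma^2m))$ (Høgsgaard & Larsen, 2025).

As in (1), the hard instance depends on $m$. Ours also depends on $\nu$. Our range of $m$ starts at a polynomial in $d/\gamma$, whereas (1) already holds from order $d/\gamma^2$.

We next fix notation and discuss earlier work. Section 2 explains the ideas. Section 3 gives the construction and derives the theorems from four lemmas, which are proved in Section 4.

### 1.1 Preliminaries and Notation

Hypotheses map a finite domain $\mathcal X$ to $\{-1,1\}$. A concept is *$\gamma$-weakly learnable by $\mathcal H$* if, under every distribution on $\mathcal X$, some $h\in\mathcal H$ has error at most $1/2-\gamma$. The exhaustive weak learner then has advantage at least $\gamma$ on every query.

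Except in Theorem 1.2, our concept labels every point $1$. This concept is $\gamma$-weakly learnable if some convex combination of $\mathcal H$ is at least $2\gamma$ everywhere. Let $s(x)$ be the number of times $x$ occurs in the sample. With unnormalized weights, the algorithm reads as follows.

> **Algorithm 1: Exhaustive AdaBoost for the all-ones concept.** Put $F_0=0$. For $t=0,1,\dots,T-1$:
>
> 1. Put $w_t(x)=s(x)e^{-F_t(x)}$.
> 2. Choose $h_t\in\mathcal H$ maximizing the *score* $\sum_xw_t(x)h(x)$.
> 3. Put $\alpha_t=\frac\nu2\ln\frac{w_t(\{h_t=1\})}{w_t(\{h_t=-1\})}$ and $F_{t+1}=F_t+\alpha_th_t$.
>
> Output $f_T=\operatorname{sign}(F_T)$.

We call $G_t(x)=\sum_{\tau<t}h_\tau(x)$ the *tally* of $x$. The letter $c$ denotes positive absolute constants. Neither these nor the constants in $O(\cdot)$ depend on $C$. We write $a\pm b$ for a number in $[a-b,a+b]$, and $\operatorname{osc}(a)=\max_ja_j-\min_ja_j$ for a vector $a$.

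### Related Work

The closest work is that of Høgsgaard, Larsen & Ritzert (2023), from which we take the overall plan. One learns the all-ones concept, leaves $\Theta(d/\gamma^2)$ points of probability $\Theta(\ln m/m)$ unsampled, and gives the hypotheses a negative advantage on them. Coupon collector arguments of this kind go back at least to Auer & Ortner (2007). Grønlund et al. (2019) showed that bad voting classifiers with large margins exist, without showing that AdaBoost finds one.

To our knowledge, two lower bounds were previously available for exhaustive AdaBoost. One is the bound $\Omega(d/(\gamma^2m))$, which holds for every algorithm. The other comes from concepts inside $\mathcal H$. There exhaustive AdaBoost stops at once with a consistent hypothesis, so the bound $\Omega(d\ln(m/d)/m)$ for proper learners applies (Bousquet et al., 2020). Together they show sub-optimality only when $\ln m\gg\gamma^{-2}$. They show none for Boolean stumps, since a consistent stump has error $O(\ln p/m)$. Our theorems show that the factors $\gamma^{-2}$ and $\ln m$ multiply.

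Rudin, Daubechies & Schapire (2004) studied exhaustive AdaBoost as a dynamical system on a fixed training set and found stable cycles. Wang (2026) used a product of small gadgets to show that it need not converge to a cycle. We also use a stable cycle and a product structure. Our cycle must have small steps and survive sampling noise.

## 2 Proof Overview

Unsampled points have weight zero, so they have no say in which hypothesis the exhaustive weak learner prefers. Moreover, $\mathcal H$ is fixed before the sample is drawn. AdaBoost must therefore find the unsampled points itself, record them in its own weights, and keep using the record forever.

Suppose first that all steps $\alpha_t$ equal one number $\beta$. Suppose also that we may prescribe a periodic sequence of *menus*, so that round $t$ chooses the best hypothesis in menu $t$. We use $k=\Theta(d)$ groups of rarely sampled *cells*. Each cell has a frequently sampled *flag*, and each flag has a *twin* of the same probability.

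**Marking.** We first make sampled cells much heavier than flags. We then offer hypotheses that each err on one cell and its flag. The best choice is an unsampled cell, and as a result its flag becomes heavier than its twin. We mark $g=\Theta(\gamma^{-2})$ cells per group in this way. One further point per group, the *fuse*, disables marking after the first period.

**Spoiling.** Next we make flags much heavier than cells. For a random sign pattern $\phi$, we offer two options in each group: $\phi$ or $-\phi$ on the flags, with the opposite pattern on twins and cells. Unmarked flags cancel their twins, so the choice is the majority of $\phi$ over the $g$ marks. A majority has correlation about $1/\sqrt g$ with each of its inputs. Every marked cell thus receives a negative advantage of order $\gamma$, while the other cells receive only noise.

Reading the marks in this way disturbs all the flags, which threatens to erase the record. But the disturbance outweighs the marks. If we offer the same two flag patterns again, the weak learner picks the other one and undoes the disturbance exactly. In this second menu we reverse the signs on the cells, so the damage there is doubled. The marks can thus be read indefinitely.

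**Equal steps and menus.** To justify the two suppositions, we add two much heavier parts to the domain. The heaviest is the *metronome*, the set of $x\in\{-1,1\}^n$ with coordinate sum $1$, where $n=\Theta(1/\gamma)$. On it, every hypothesis is a coordinate, and AdaBoost cycles through the coordinates. These are negatively correlated, which makes each step nearly an average of the previous $n$ steps. Hence the steps converge geometrically.

The second part is a *clock* whose points take turns being the lightest. The best metronome coordinate and the best clock position together determine the round number modulo a long period. We attach a menu to each such pair.

## 3 Exhaustive AdaBoost is not Optimal

Both theorems come from the construction behind the following statement.

**Theorem 3.1.** *There is a universal constant $C$ such that the following holds. Let $0<\gamma\le1/C$ and $0<\nu\le1$, and let $k\ge1$, $q\ge(k/(\gamma\nu))^C$ and $m\ge q^C$ be integers. There are $\mathcal X$, $\mathcal D$ and $\mathcal H$ such that:*

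1. *Some convex combination of $\mathcal H$ is at least $2\gamma$ on all of $\mathcal X$.*
2. *$|\mathcal H|\le q^2e^{2k}$, and $\mathcal H$ has VC-dimension $O\big(k+\ln\frac{\ln q}{\gamma\nu}\big)$.*
3. *With probability at least $1-q^{-1/3}$ over $m$ samples, Algorithm 1 never meets a tie, and $\mathcal L_{\mathcal D}(f_T)\ge k\ln q/(C\gamma^2m)$ for all $T\ge1$.*

**Parameters.** Let $n$ be the largest odd integer at most $1/(2\gamma)$, and let $g$ be the largest odd integer at most $n^2/300$. Put $L=n/\nu$. Let $K$ be the least integer that is at least $100L\ln q$ and not divisible by $3$. Put
$$P=nK,\qquad R=\lceil\ln q\rceil,\qquad N=\frac{P-11K}2-gR,\qquad\theta=q^{-5},\qquad\eta=q^{-6}.$$
Taking $C$ large makes $n$ and $q$ exceed any given constant and ensures
$$k,\,g,\,L,\,P\le q^{1/20},\qquad g\le P/4\le N\le P/2.\tag{2}$$

**The metronome.** Index coordinates by $\{0,\dots,n-1\}$, read modulo $n$. Define
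$$M=\Big\{x\in\{-1,1\}^n:\sum_jx_j=1\Big\},\qquad\pi_a(x)\propto e^{-\langle a,x\rangle}\quad(x\in M,\ a\in\mathbb R^n).$$
Adding a constant to all coordinates of $a$ does not change the distribution $\pi_a$. The first lemma provides the negative correlation and the ideal step size.

**Lemma 3.2.**

*(a) Let $\operatorname{osc}(a)\le20/n$ and $i\ne j$. Under $\pi_a$, each of the four values of $(x_i,x_j)$ has probability at least $c$, and*
$$\mathbb E[x_i\mid x_j=-1]-\mathbb E[x_i\mid x_j=1]\ge c/n.$$

*(b) There is $\beta\in[1/L,8/L]$ with the following property. Put $b_j=j\beta/n$ and $r=\mathbb E_{\pi_b}x_0$. Then $r\ge1/n$, $\ \nu\operatorname{artanh}r=\beta$, and $0\le\mathbb E_{\pi_b}x_j\le r-c\beta/n$ for all $j\ne0$.*

Fix these $\beta$, $b$ and $r$. By the choice of $K$, every $\alpha=\beta\pm\theta$ satisfies
$$\frac1{2L}\le\alpha\le\frac9L,\qquad q^{50}\le e^{\alpha K}\le q^{O(1)}.\tag{3}$$

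**The distribution.** The domain is the disjoint union of $M$, a *clock* $U=\{u_0,\dots,u_{K-1}\}$, and a *workspace* $Y$. The workspace consists of the points in the last three rows below, for all groups $i\in[k]$ and all $z\in[q]$.

| Point | Probability under $\mathcal D$ |
|---|---|
| $u_l$ | $(\eta/K)\,e^{2\beta l/K}$ |
| $\mathrm{cell}(i,z)$ | $(\ln q)/(2m)$ |
| $\mathrm{flag}(i,z)$ and $\mathrm{twin}(i,z)$ | $q^{11}e^{z/q^4}/m$ each |
| $\mathrm{fuse}(i)$ | $2q^{11}/m$ |

The remaining probability, which exceeds $1/2$, is spread over $M$ in proportion to $\pi_b$.

**The menus.** We define menus $\mathcal M_t\subseteq\{-1,1\}^Y$, periodic in $t$ with period $P$. A period has six phases. In four of them, each menu contains only the pattern shown.

| Phase | Rounds | Cells | Flags and twins | Fuses |
|---|---|---|---|---|
| 1 | $2K$ | $-1$ | $-1$ | $-1$ |
| 2 | $K$ | $-1$ | $+1$ | $+1$ |
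| 3 (marking) | $2gR$ | see below | see below | see below |
| 4 | $2K$ | $+1$ | $-1$ | $+1$ |
| 5 (spoiling) | $2N$ | see below | see below | $+1$ |
| 6 | $6K$ | $+1$ | $+1$ | $+1$ |

For phase 3, split the groups into $R$ batches, possibly empty, each of size at most $\lceil k/R\rceil$. Each batch in turn receives $g$ pairs of rounds. In the first round of a pair, the menu has one pattern for every choice of options $z_i\in\{0,\dots,q\}$ for the groups $i$ in the batch. This pattern is $-1$ on $\mathrm{cell}(i,z_i)$ and $\mathrm{flag}(i,z_i)$ if $z_i\ge1$, and $-1$ on $\mathrm{fuse}(i)$ if $z_i=0$. It is $+1$ everywhere else. In the second round, the only pattern is the constant $-1$.

Phase 5 consists of $N$ pairs of rounds and uses vectors $\phi_1,\dots,\phi_N\in\{-1,1\}^q$, to be chosen below. Both menus of pair $\ell$ have one pattern for each $\sigma\in\{-1,1\}^k$:

| | $\mathrm{flag}(i,z)$ | $\mathrm{twin}(i,z)$ | $\mathrm{cell}(i,z)$ |
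|---|---|---|---|
| First round | $\sigma_i\phi_\ell(z)$ | $-\sigma_i\phi_\ell(z)$ | $-\sigma_i\phi_\ell(z)$ |
| Second round | $\sigma_i\phi_\ell(z)$ | $-\sigma_i\phi_\ell(z)$ | $\sigma_i\phi_\ell(z)$ |

**The hypothesis set.** Fix an $n$-periodic sequence of signs $\chi_t$ with $\chi_0+\dots+\chi_{n-1}=3$. Put
$$E_t=\sum_{\tau<t}\chi_\tau,\qquad l_t=\min\{E_t,E_{t+1}\}\bmod K.$$
We have $l_{t+n}\equiv l_t+3$, and $3$ is invertible modulo $K$. Hence $t\mapsto(t\bmod n,\,l_t)$ is a bijection from $\mathbb Z_P$ to $\mathbb Z_n\times\mathbb Z_K$. For $v\in\mathcal M_t$, define
$$h[t,v](x)=\begin{cases}x_{t\bmod n}&\text{if }x\in M,\\ -\chi_t&\text{if }x=u_{l_t},\\ \chi_t&\text{if }x\in U\setminus\{u_{l_t}\},\\ v(x)&\text{if }x\in Y.\end{cases}$$
This depends on $t$ only modulo $P$. Let $\mathcal H$ be the set of all these hypotheses.

**Good samples.** Let $B=\{a\in\mathbb R^n:\operatorname{osc}(a)\le10/n\}$, a convex set. Let $\hat\pi_a$ be the distribution on $M$ proportional to $s(x)e^{-\langle a,x\rangle}$. For use in Theorem 1.2 only, attach independent uniform signs $y^{(1)},\dots,y^{(m)}$ to the samples $x^{(1)},\dots,x^{(m)}$. Put
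$$\rho=2^{1-g}\binom{g-1}{(g-1)/2}\ge\frac1{\sqrt{2g}}\ge\frac{12}n.$$

**Lemma 3.3.** *The vectors $\phi_\ell$ can be fixed so that, with probability at least $1-q^{-1/3}$, the sample is* good, *meaning that all of the following hold.*

- **(S1)** *$s(M)\ge m/4$. For all $a\in B$ and $i\ne j$, the probabilities of each value of $(x_i,x_j)$ under $\hat\pi_a$ and under $\pi_{b+a}$ differ by at most $\eta$.*
- **(S2)** *Every clock point, flag, twin and fuse has $s(x)=m\mathcal D(x)e^{\pm\theta}$. Also $s(Y)\le q^{13}$.*
- **(S3)** *Every group has at least $g$ unsampled cells.*
- **(S4)** *Let $Z_i$ consist of the $g$ smallest indices of unsampled cells in group $i$, and put $\sigma_{\ell,i}=\operatorname{sign}\sum_{z\in Z_i}\phi_\ell(z)$. For all $i$, $z$ and $N'\le N$,*
$$\sum_{\ell\le N'}\sigma_{\ell,i}\phi_\ell(z)=\rho N'\,\mathbf 1[z\in Z_i]\pm K/4.$$
- **(S5)** *For all $a\in B$, with both sums taken over the samples in $M$,*
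$$\Big|\sum_iy^{(i)}e^{-\langle a,x^{(i)}\rangle}\Big|\le\eta\sum_ie^{-\langle a,x^{(i)}\rangle}.$$

The next lemma says that AdaBoost takes almost equal steps and follows the menus, as long as the workspace stays light.

**Lemma 3.4.** *Let the sample be good and let $t\ge0$. Suppose that every round $\tau<t$ chose some $h[\tau,v]$ with $v\in\mathcal M_\tau$, and that*
$$G_\tau(x)\ge3\tau/n-10K\quad\text{for all }\tau\le t\text{ and all sampled }x\in Y.\tag{4}$$
*Then the following hold.*

*(a) There is $\alpha=\beta\pm\theta$ with $F_t(x)=\alpha G_t(x)\pm\theta$ for all $x\in\mathcal X$.*

*(b) The hypotheses of maximal score in round $t$ are exactly the $h[t,v]$ for which $v$ maximizes $\sum_{x\in Y}w_t(x)v(x)$ over $\mathcal M_t$.*

*(c) $w_t(U\cup Y)=O(\eta)\,w_t(M)$. On $M$, the weights are proportional to $\hat\pi_a$ for some $a\in B$. Under this distribution, coordinate $t\bmod n$ has mean at least $1/n-O(n\theta)$, and every coordinate has mean at least $-O(n\theta)$.*

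For a good sample, define the *intended run* $v_t\in\mathcal M_t$ as follows. In phase 3 of the first period, group $i$ takes the options in $Z_i$ in increasing order. In phase 3 of every later period, it takes option $0$. In pair $\ell$ of phase 5, it takes first $\sigma_{\ell,i}$ and then $-\sigma_{\ell,i}$.

**Lemma 3.5.** *Let the sample be good, and let $G_t=\sum_{\tau<t}v_\tau$ be the tallies of the intended run on $Y$.*

*(a) Inequality (4) holds for every $t$.*

*(b) If $z\in Z_i$ and $t\ge1$, then $G_t(\mathrm{cell}(i,z))\le-1$.*

*(c) If $\alpha=\beta\pm\theta$ and $w(x)=s(x)e^{-\alpha G_t(x)\pm\theta}$ on $Y$, then $v_t$ is the unique maximizer of $\sum_{x\in Y}w(x)v(x)$ over $\mathcal M_t$.*

We can now prove the theorems.

*Proof of Theorem 3.1.*

**Weak learnability.** Sum $h[t,v]$ over one period, taking option $0$ throughout phase 3 and averaging over $\sigma$ in phase 5. On $M$ the sum is $K$. Every pair in $\mathbb Z_n\times\mathbb Z_K$ occurs once, so on $U$ it is $3(K-2)$. It is $5K$ on cells, $3K$ on flags and twins, and $7K+2N-2g$ on fuses. Dividing by $P$ gives a convex combination that is at least $1/n\ge2\gamma$ everywhere.

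**Size and VC-dimension.** A menu has at most $\max\{2^k,(q+1)^{\lceil k/R\rceil}\}\le2qe^{2k}$ patterns. By (2), $|\mathcal H|\le q^2e^{2k}$.

Now consider $D$ shattered points, of which $D_i$ lie in group $i$. For fixed $t$, the hypotheses $h[t,v]$ agree outside $Y$. In a marking menu, different options of one group are $-1$ on disjoint sets. Such a menu therefore induces at most $\prod_i(D_i+1)\le(1+D/k)^k$ labelings. Any other menu induces at most $2^k$. Thus $2^D\le P(2+D/k)^k$, which gives $D=O(k+\ln P)$. Finally, $P=O(\ln q/(\gamma^2\nu))$.

**The error.** Fix a good sample. We show by induction that $h[t,v_t]$ is the unique choice in round $t$. If this holds for all earlier rounds, Lemma 3.5(a) lets us apply Lemma 3.4. Part (a) of that lemma supplies the assumption of Lemma 3.5(c), and part (b) then completes the step.

For $T\ge1$ and $z\in Z_i$, Lemmas 3.4(a) and 3.5(b) give $F_T(\mathrm{cell}(i,z))\le-\alpha+\theta<0$. Hence
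$$\mathcal L_{\mathcal D}(f_T)\ge kg\cdot\frac{\ln q}{2m}=\Omega\left(\frac{k\ln q}{\gamma^2m}\right).\qquad\square$$

In the next two proofs, $C_0$ is the constant of Theorem 3.1, and $C$ is much larger.

*Proof of Theorem 1.1.* Take $q=\lfloor m^{1/C_0}\rfloor$ and $k=\lfloor cd\rfloor$ for a small absolute constant $c$. The assumptions give $q\ge(k/(\gamma\nu))^{C_0}$ and $\ln(\ln q/(\gamma\nu))\le2d/C$. So Theorem 3.1 applies, the VC-dimension is at most $d$, and the error is as claimed. $\square$

*Proof of Theorem 1.2.* Take $k=\lfloor\frac14\ln p\rfloor$ and $q=\lfloor\min\{m,p\}^{1/C_0}\rfloor$, so that $|\mathcal H|\le p$. To generate an example, draw $x\sim\mathcal D$ and an independent uniform sign $y$. Its features are $(yh(x))_{h\in\mathcal H}$ and its label is $y$. By Theorem 3.1, a fixed vote of the features has margin at least $2\gamma$. So the features determine the label, and the label is $\gamma$-weakly learnable by stumps.

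The stumps are the features, their negations and the two constants. As long as AdaBoost picks only features, its weights and steps are those of Algorithm 1, and it errs on $(x,y)$ whenever $F_T(x)<0$.

Suppose the sample is good and that only features were picked before round $t$. By Lemma 3.4(c), the best feature has score at least $w_t(M)/(2n)$, while every negated feature has score at most $O(n\theta)w_t(M)$. By (S5) and Lemma 3.4(c), both constants have score $O(\eta)w_t(M)$. So round $t$ picks a feature as well. The run is therefore the one in Theorem 3.1, whose error bound proves the claim. $\square$

## 4 Proof of Lemmas

We begin with the metronome and the sample, and then analyze the run.

### Proof of Lemma 3.2

**(a)** After a shift, $\|a\|_\infty\le10/n$. The density of $\pi_a$ with respect to the uniform distribution on $M$ is then at least $e^{-20}$. Under the uniform distribution, each value of $(x_i,x_j)$ has probability at least $1/5$. This proves the first claim.

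Write $\pi_{++},\pi_{+-},\pi_{-+},\pi_{--}$ for the four probabilities, and put $n'=(n-1)/2$. Let $Q_l$ be the elementary symmetric polynomial of degree $l$ in the $n-2$ numbers $e^{-2a_{j'}}$ with $j'\ne i,j$. Every point of $M$ has exactly $n'+1$ positive coordinates. Therefore
$$\frac{\pi_{++}\pi_{--}}{\pi_{+-}\pi_{-+}}=\frac{Q_{n'-1}Q_{n'+1}}{Q_{n'}^2}\le\frac{n'}{n'+1},$$
by Newton's inequality. Consequently,
$$\mathbb E[x_i\mid x_j=-1]-\mathbb E[x_i\mid x_j=1]=\frac{2(\pi_{+-}\pi_{-+}-\pi_{++}\pi_{--})}{\Pr[x_j=1]\Pr[x_j=-1]}\ge\frac cn.$$

**(b)** Exchanging coordinates $i$ and $j$ shows that $\pi_{+-}/\pi_{-+}=e^{2(a_j-a_i)}$. Hence
$$\mathbb Ex_i-\mathbb Ex_j=2\tanh(a_j-a_i)\Pr[x_i\ne x_j].\tag{5}$$

For now let $\beta$ vary. Apply (5) with $a=b$ and $i=0$, and sum over $j$. The left side sums to $nr-1$. At most $(n+1)/2$ coordinates of a point differ from $x_0$, and their indices sum to at most $3n^2/8$. Thus
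$$\frac1n\le r\le\frac1n+\frac34\beta.$$
The continuous function $\nu\operatorname{artanh}r-\beta$ is therefore nonnegative at $\beta=\nu/n$. It is negative at $\beta=8\nu/n$, where $r\le7/n$. Let $\beta$ be a zero in between.

By (5) and part (a), the means $\mathbb E_{\pi_b}x_j$ decrease in $j$, with consecutive gaps at least $c\beta/n$. It remains to show that the last mean is nonnegative. Adding $\beta$ to $b_0$ lowers $\operatorname{artanh}\mathbb Ex_0$ by exactly $\beta$. Up to an additive constant, it also turns $b$ into a cyclic shift of itself in which coordinate $0$ plays the role of coordinate $n-1$. So $\operatorname{artanh}\mathbb E_{\pi_b}x_{n-1}=\operatorname{artanh}r-\beta\ge0$. $\square$

### Proof of Lemma 3.3

Choose all entries of the $\phi_\ell$ uniformly at random, independently of each other and of the sample. Since $\mathcal D$ does not depend on them, it suffices to bound the joint failure probability and then fix a best outcome.

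For (S1) and (S5), we may shift $a$ into $[0,10/n]^n$. Let $\psi(x,y)\in[-1,1]$ vanish for $x\notin M$. Then $\psi(x,y)e^{-\langle a,x\rangle}$ is bounded by $e^{10}$ and is $e^{10}$-Lipschitz in $a$ for the $\ell_1$ norm. Apply Hoeffding's inequality at the $(10m+1)^n$ points of a grid with spacing $1/(nm)$. Except with probability $2(10m+1)^ne^{-cm^{1/3}}$, the sample mean is within $O(m^{-1/3})$ of its expectation for every $a$.

Use this with $\psi$ equal to $\mathbf 1_M$, to $y\mathbf 1_M$, and to the indicator in $M$ of each value of each pair $(x_i,x_j)$. For $\psi=\mathbf 1_M$ the expectation is at least $e^{-10}/2$, and it is at least $1/2$ when $a=0$. Taking ratios gives (S1) and (S5), except with probability $O(1/q)$.

Each point in (S2) has expected count at least $q^{11}$. By a Chernoff bound, its count fails the requirement with probability at most $2e^{-cq}$. There are at most $q^2$ such points. Also $\mathbb Es(Y)=O(kq^{12})$, so $s(Y)>q^{13}$ has probability $O(k/q)$.

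A cell is unsampled with probability $(1-\frac{\ln q}{2m})^m\ge\frac1{2\sqrt q}$, and these events are pairwise negatively correlated. The number of unsampled cells in a group thus has mean at least $\sqrt q/2$ and variance at most its mean. As $g\le\sqrt q/4$, Chebyshev's inequality shows that (S3) fails with probability at most $8k/\sqrt q$.

Now fix a sample satisfying (S3). For fixed $i$ and $z$, the signs $\sigma_{\ell,i}\phi_\ell(z)$ are independent over $\ell$. Their mean is $0$ if $z\notin Z_i$. If $z\in Z_i$, it is the probability that the other $g-1$ signs sum to zero, which is $\rho$. By Hoeffding's inequality, each condition in (S4) fails with probability at most
$$2e^{-K^2/(32N)}\le2e^{-K/(16n)}\le2q^{-6}.$$
There are at most $q^2$ conditions. The total failure probability is $O(k/\sqrt q)\le q^{-1/3}$. $\square$

### Proof of Lemma 3.4

Put $\alpha_{-1}=\dots=\alpha_{-n}=\beta$. We measure how much the steps vary by
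$$V_\tau=\sum_{0\le i<\tau}(i+1)\,|\alpha_i-\alpha_{i-1}|.$$
We first draw consequences from $V_\tau\le\theta$. We then prove this bound by induction for all $\tau\le t$.

**Step 1: The weights.** Let $\tau\le t$, assume $V_\tau\le\theta$, and put $\alpha=\alpha_{\tau-1}$. The triangle inequality gives
$$|\alpha-\beta|\le\theta,\qquad\sum_{0\le i<\tau}|\alpha_i-\alpha|\le\theta,\qquad F_\tau=\alpha G_\tau\pm\theta.\tag{6}$$

*Metronome.* On $M$ we have $F_\tau(x)=\langle a_\tau,x\rangle$, where $a_\tau$ lists the total step taken on each coordinate. Let $\mathbf n_\tau$ list how often each coordinate has been used. Its entries are $\lfloor\tau/n\rfloor$ or $\lceil\tau/n\rceil$, and $\|a_\tau-\alpha\mathbf n_\tau\|_1\le\theta$. So $a_\tau\in B$. Moreover, up to an additive constant, $a_\tau$ is within $\ell_1$ distance $(n+1)\theta$ of $\beta\mathbf n_\tau$.

Up to an additive constant, $b+\beta\mathbf n_\tau$ is $b$ shifted cyclically by $\tau$. Using (S1), we obtain
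$$\mathbb E_{\hat\pi_{a_\tau}}x_{\tau+j}=\mathbb E_{\pi_b}x_j+O(n\theta)\quad\text{for all }j.\tag{7}$$
Since $\alpha n=O(1)$, we also have $w_\tau(M)=\Theta(me^{-\alpha\tau/n})$.

*Clock.* Let $\lambda_\tau(l)$ be the integer in $[E_\tau,E_\tau+K)$ congruent to $l$ modulo $K$. Then $\lambda_0(l)=l$. In round $i$, only the value for $l=l_i$ changes, and it changes by $\chi_iK$. It follows that $G_\tau(u_l)=E_\tau-2(\lambda_\tau(l)-l)/K$. By (S2) and (6),
$$w_\tau(u_l)=\frac{m\eta}K\exp\left(-\alpha E_\tau+\frac{2\alpha\lambda_\tau(l)}K+O(\theta)\right).\tag{8}$$
As $E_\tau=3\tau/n+O(n)$, this gives $w_\tau(U)=\Theta(m\eta\,e^{-\alpha(3-6/K)\tau/n})$.

*Workspace.* By (3), (4) and (S2), $w_\tau(Y)\le q^{O(1)}e^{-3\alpha\tau/n}$.

Comparing the three estimates, and using $m\ge q^C$ and $\alpha/n\ge1/(2L^2)$, yields
$$w_\tau(Y)\le\eta\,w_\tau(U),\qquad w_\tau(U\cup Y)=O\big(\eta e^{-\tau/(2L^2)}\big)\,w_\tau(M).\tag{9}$$

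**Step 2: Each step is nearly an average of earlier steps.** We have $V_0=0$. Let $1\le t'\le t$, and assume $V_\tau\le\theta$ for all $\tau<t'$. Define
$$\Phi_j(a)=\frac12\ln\frac{\hat\pi_a(x_j=1)}{\hat\pi_a(x_j=-1)}.$$
Differentiating gives
$$\partial_i\Phi_j=\tfrac12\big(\mathbb E_{\hat\pi_a}[x_i\mid x_j=-1]-\mathbb E_{\hat\pi_a}[x_i\mid x_j=1]\big).$$
In particular, $\partial_j\Phi_j=-1$. The other derivatives sum to $1$, because $\sum_ix_i$ is constant on $M$. By Lemma 3.2(a) and (S1), each of them is at least $c/n$ throughout $B$.

Let $\tau<t'$ and $j=\tau\bmod n$. Both values of $x_j$ carry a constant fraction of $w_\tau(M)$, so (9) gives
$$\alpha_\tau=\nu\Phi_j(a_\tau)+O\big(\eta e^{-\tau/(2L^2)}\big).\tag{10}$$

Suppose $\tau\ge n$. For $1\le i\le n$, coordinate $j-i$ of $a_\tau-a_{\tau-n}$ equals $\alpha_{\tau-i}$. Subtract (10) at time $\tau-n$ from (10) at time $\tau$, and apply the mean value theorem in the convex set $B$. For some $a\in B$,
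$$\alpha_\tau=(1-\nu)\alpha_{\tau-n}+\nu\sum_{i=1}^{n-1}\partial_{j-i}\Phi_j(a)\,\alpha_{\tau-i}+\zeta_\tau,\qquad|\zeta_\tau|=O\big(\eta e^{-\tau/(2L^2)}\big).\tag{11}$$

Suppose instead that $\tau<n$. Then (S1) and Lemma 3.2(b) give $\nu\Phi_j(\beta\mathbf n_\tau)=\beta+O(\eta)$. Coordinate $j-i$ of $a_\tau-\beta\mathbf n_\tau$ equals $\alpha_{\tau-i}-\beta$. The mean value theorem between these two vectors gives (11) again.

So for every $0\le\tau<t'$, the number $\alpha_\tau-\zeta_\tau$ is a convex combination of the previous $n$ steps. Each of the most recent $n-1$ steps has coefficient at least $c/L$.

**Step 3: Averaging contracts.** We use the standard contraction argument for products of stochastic matrices (Hajnal, 1958). Regard the coefficients in (11) as fixed, and consider a solution without the error terms.

If $n$ consecutive values lie in an interval $I$, then so do all later values. Each of the next $n$ values is a convex combination of the given $n$, with weight at least $\kappa=(c/L)^2$ on the last of them. This is immediate for the next $n-1$ values, and follows by one substitution for the $n$th. The next $n$ values therefore lie in an interval of length $(1-\kappa)|I|$.

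Apply this to the response of the recurrence to a single unit error at time $i$. By linearity,
$$|\alpha_\tau-\alpha_{\tau-1}|\le\sum_{i=0}^{\tau}|\zeta_i|\,(1-\kappa)^{\lfloor(\tau-i)/n\rfloor}\qquad(\tau<t').$$
Since $\tau+1\le(i+1)(\tau-i+1)$, we conclude from (2) that
$$V_{t'}\le\sum_{i<t'}(i+1)|\zeta_i|\cdot\sum_{j\ge0}(j+1)(1-\kappa)^{\lfloor j/n\rfloor}\le O(\eta L^4)\cdot\frac{n^2}{\kappa^2}=O(\eta L^{10})\le\theta.$$
This closes the induction, so Step 1 applies at $\tau=t$. Part (a) is (6). Part (c) follows from (7), (9) and Lemma 3.2(b).

**Step 4: The choice in round $t$.** By (7) and Lemma 3.2(b), coordinate $t\bmod n$ beats every other coordinate on $M$ by $\Omega(\beta/n)\,w_t(M)$. By (9), this exceeds $2w_t(U\cup Y)$. So every maximizer uses that coordinate, and hence also the sign $\chi_t$.

With this coordinate, every clock position $l$ is available in $\mathcal H$. It contributes $\chi_t(w_t(U)-2w_t(u_l))$ to the score. If $\chi_t=1$, the best position is the lightest point, which by (8) is $E_t\bmod K$. If $\chi_t=-1$, it is the heaviest point, which is $(E_t-1)\bmod K$. In both cases it is $l_t$.

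By (8), this position wins by $\Omega(\alpha/K^2)\,w_t(U)$, which exceeds $2w_t(Y)$ by (9). The pair $(t\bmod n,\,l_t)$ determines $t$ modulo $P$. So every maximizer is of the form $h[t,v]$. These hypotheses agree outside $Y$, which proves (b). $\square$

### Proof of Lemma 3.5

Number the periods $\mu=0,1,\dots$. Call a cell and its flag *marked* once their option has been taken. The net effect of phase 3 in period $0$ is $-2$ on each marked point. In later periods it is $-2g$ on each fuse.

Pair $\ell$ of phase 5 has no net effect on flags and twins, and it adds $-2\sigma_{\ell,i}\phi_\ell(z)$ to $\mathrm{cell}(i,z)$. Note that $2\rho N\ge(12/n)(P/2)=6K$. Leaving out phase 3, and using (S4), the changes in tally since the start of a period are as follows.

| After phase | 1 | 2 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Flag or twin | $-2K$ | $-K$ | $-3K$ | $-3K$ | $3K$ |
| Cell, $z\notin Z_i$ | $-2K$ | $-3K$ | $-K$ | $-K\pm K/2$ | $5K\pm K/2$ |
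| Cell, $z\in Z_i$ | $-2K$ | $-3K$ | $-K$ | $\le-13K/2$ | $\le-K/2$ |
| Fuse | $-2K$ | $-K$ | $K$ | $K+2N$ | $7K+2N$ |

Throughout phase 5, the entry of a cell with $z\notin Z_i$ stays in $-K\pm(K/2+1)$. The entry of a cell with $z\in Z_i$ stays at most $-K/2+1$.

**(a)** Sampled cells have $z\notin Z_i$. In period $\mu$, all flags, twins and sampled cells therefore have tally at least $3K\mu-3K-3$. Since $N\ge g$, fuses have tally at least $7K\mu-2K$. As $3t/n\le3K(\mu+1)$ in this period, (4) follows.

**(b)** For a cell with $z\in Z_i$, every nonempty initial segment of a period changes the tally by at most $-1$.

**(c)** In every menu with more than one pattern, the objective is a sum over groups, and the groups choose independently. Fix a group $i$.

*Marking in period $0$.* The best option minimizes its *cost*, the total weight of the points it labels $-1$. Before the round, sampled cells have tally $-3K$. The fuse and the unmarked flags have tally $-K$, and the marked flags have tally $-K-2$. In units of $q^{11}e^{\alpha K}$, (S2) and (3) give the following costs.

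- An unsampled and unmarked $z$ costs $\exp(z/q^4\pm2\theta)$.
- A marked $z$ costs at least $e^{2\alpha-2\theta}$.
- A sampled $z$ costs at least $q^{-11}e^{2\alpha K-\theta}>2$.
- Option $0$ costs $2e^{\pm2\theta}$.

An option of the first kind exists by (S3). We have $4\theta<q^{-4}$ and $q^{-3}+4\theta<2\alpha$. So the smallest unsampled and unmarked $z$ is the unique best option.

*Marking in period $\mu\ge1$.* Every option $z\ge1$ costs at least the weight of its flag, whose tally is at most $3K\mu-K$. The fuse has tally at least $7K\mu-2K\ge3K\mu+2K$. By (S2) and (3), option $0$ is the unique best option.

*Spoiling.* Consider pair $\ell$ in period $\mu$. Up to a constant, the objective of group $i$ is $\sigma_i\Delta$, where
$$\Delta=\sum_{z\in[q]}\phi_\ell(z)\big(w(\mathrm{flag}(i,z))-w(\mathrm{twin}(i,z))\mp w(\mathrm{cell}(i,z))\big).$$
The cell term has a minus sign in the first round and a plus sign in the second. The best option is the sign of $\Delta$.

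Put $\bar G=3K\mu-3K$ and $W=q^{11}e^{-\alpha\bar G}$. Sampled cells have tally at least $\bar G+K$, so by (S2) and (3) their total weight is $O(q^{-48})W$. A flag or twin with tally $G$ has weight $We^{-\alpha(G-\bar G)}(1+O(q^{-3}))$.

Before the first round, marked flags have tally $\bar G-2$. All other flags and all twins have tally $\bar G$. Hence
$$\Delta/W=(e^{2\alpha}-1)\sum_{z\in Z_i}\phi_\ell(z)+O(q^{-2}).$$
The sum is an odd integer, and $e^{2\alpha}-1\ge1/L\ge q^{-1/20}$. So $\Delta$ is nonzero and has sign $\sigma_{\ell,i}$.

The first round adds $\sigma_{\ell,i}\phi_\ell(z)$ to the tally of each flag and subtracts it from that of the twin. Before the second round, therefore,
$$\Delta/W=-2q\,\sigma_{\ell,i}\sinh\alpha+O(g\alpha+q^{-2}).$$
Since $g\le q^{1/20}$, this is nonzero and has sign $-\sigma_{\ell,i}$. Both choices are the intended ones. $\square$

## 5 Conclusion

The logarithmic factor in AdaBoost's error does not require a weak learner that misbehaves. For a suitable fixed hypothesis set, exact minimization of the weighted error makes AdaBoost locate unsampled points, record them in its weights, and vote against them forever. Early stopping does not prevent this, every fixed learning rate has such an instance, and the hypotheses can be decision stumps.

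Our proof needs $m$ to be at least a polynomial in $d/\gamma$, so that sampling noise does not disturb the clock or the flags. We do not know whether (1) holds for exhaustive AdaBoost at smaller sample sizes. The proof also does not cover stumps chosen by an impurity criterion. Finally, it is natural to ask whether every hypothesis set admits some other weak learner with which unmodified AdaBoost is optimal.
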